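\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,bm}
\usepackage[authoryear]{natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bb}{\bm{\beta}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bq}{\bm{q}}
\newcommand{\bg}{\bm{g}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bd}{\bm{d}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\hB}{\hat{\mathcal{B}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\med}{med}
\DeclareMathOperator*{\argmin}{arg\,min}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
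\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{assumption}[defi]{Assumption}
\newtheorem{rem}[thm]{Remark}
\newtheorem{eg}{Example}

\title{Sparse principal component analysis for time series with mixing projections: the optimal rate and the sparsity threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We estimate an $s$-sparse first principal component from $n$ observations of a $p$-dimensional stationary time series.
For Gaussian and for $\beta$-mixing sub-Weibull processes, Fujimori, Goto, Liu and Taniguchi obtained the $l_1$-rate $s^{3/2}\sqrt{\log p/n}$ with an estimator confined to a ball around the true vector.
We obtain the optimal rate $s\sqrt{\log p/n}$ by convex programming, without such a ball, when $s^2\log p\lesssim n$.
It is enough that each sparse linear combination of the series is $\alpha$-mixing and that its square has bounded long-run variance.
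We also determine the minimax rate under this condition when $p$ exceeds a fixed power of $n$.
Let $e^{-H}$ be the bound on the mixing coefficients at lag $n$.
The minimax squared error is of order $s\log p/n$ if $\log p\lesssim H$ and $s\log p\lesssim\sqrt{nH}$.
If either condition fails by a large constant factor, no consistent estimator exists.
\end{abstract}

\section{Introduction.}
Principal component analysis (PCA) describes a random vector by its directions of largest variance.
When the dimension $p$ exceeds the sample size $n$, these directions can be recovered only under structural conditions, and sparsity is the most common one \citep{JL}.

For independent observations the theory is well developed.
\citet{VL}, \citet{BJNP} and \citet{CMW} showed that the minimax squared error for an $s$-sparse leading eigenvector is of order $s\log(ep/s)/n$.
\citet{BR} and \citet{WBS} gave evidence, based on the planted clique conjecture, that efficient methods need about $s^2$ observations.
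\citet{DKWB} studied the subexponential running times needed below that level.
\citet{vdG} proposed an $l_1$-penalized estimator on a neighborhood of the true vector, and \citet{EvdG} obtained the optimal rate for it with sub-Gaussian data.
Under fourth moments, \citet{YBL} reached the squared error $s^2\log p/n$ and asked whether $s\log p/n$ is attainable when $n\gtrsim s^2\log p$.

For dependent observations, \citet{WHL} and \citet{WLL} derived the rate $s\log p/n$ for Gaussian vector autoregressions, the latter in polynomial time.
\citet{WLT} analyzed the Lasso for $\alpha$-mixing Gaussian and $\beta$-mixing sub-Weibull processes.
\citet{FGLT} treated sparse PCA for the same two classes.
Their main results, Theorems 3.1 and 4.1 with their corollaries, give a Lasso-type estimator with $l_1$-error $s^{3/2}\sqrt{\log p/n}$ and squared $l_2$-error $s^3\log p/n$.
In the Gaussian case they also have an $l_0$-penalized estimator whose squared error is linear in the sparsity.
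Both estimators are restricted to a ball centered at the unknown parameter.
Robust estimation of means and covariance entries from dependent data was studied by \citet{LO} and, recently, by \citet{LT} and \citet{XGLK}.
A known difficulty is that the mixing coefficients of a whole vector process can deteriorate with its dimension; see Section 2.1 of \citet{XGLK}.

In this paper we impose mixing only on the real-valued series $\bu^\top\bX_t$ with sparse $\bu$.
Suppose, for illustration, that their $\alpha$-mixing coefficients are at most $2\exp(-l^\gamma)$ with $0<\gamma<1$, and that slightly more than four moments are bounded.
For a fixed eigenvalue gap and $\log p\lesssim n^\gamma$, we prove the following.
\begin{itemize}
\item If $s^2\log p\lesssim n$, a Lasso-type estimator computed by convex programming has $l_1$-error $s\sqrt{\log p/n}$ and squared $l_2$-error $s\log p/n$ (Theorem \ref{thm:lasso}).
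\item An $l_0$-type estimator keeps these rates as long as $s\log p\lesssim n^{(1+\gamma)/2}$ (Theorem \ref{thm:l0}).
\item For $p\ge n^{20}$ these rates are optimal. Consistent estimation is impossible once $s\log p\gtrsim n^{(1+\gamma)/2}$, and also once $\log p\gtrsim n^\gamma$ (Theorem \ref{thm:lower}).
\end{itemize}
The upper bounds include both settings of \citet{FGLT}.
To our knowledge, neither side of the threshold $n^{(1+\gamma)/2}$ was known.
A direct union bound over sparse directions would stop at $s\log p\asymp n^\gamma$.
Sample splitting is not available either, because our assumption does not make distant stretches of the vector process nearly independent.
We replace it by weighted Lasso problems whose penalties are tailored to the linear functional being evaluated.

\subsection{Notation.}
We write $\|\bv\|_q$ for the $l_q$-norm, $\|\bv\|_0$ for the size of the support, $\bv_T$ for the restriction of $\bv$ to an index set $T$, and $\bm e_j$ for the $j$-th basis vector.
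The two largest eigenvalues of a symmetric matrix $A$ are $\Lambda_1(A)\ge\Lambda_2(A)$.
By $\med$ we mean the lower median; it lies in every interval that contains more than half of the values.
The positive constants $c$ and $C$ may change from line to line and depend only on the parameters $b$ and $\gamma$ introduced below.

Section \ref{sec:2} states the assumptions and constructs a convex risk function.
The Lasso-type and $l_0$-type estimators are studied in Sections \ref{sec:3} and \ref{sec:4}.
Section \ref{sec:5} gives the lower bounds and the minimax rate.
Technical results and all proofs are collected in Section \ref{sec:6}.

\section{Preliminaries.}\label{sec:2}
\subsection{Model setups.}
We observe $\bX_1,\dots,\bX_n$ from a centered, strictly stationary process in $\R^p$, $p\ge2$, with covariance matrix $\Sigma_0$.
Let $\phi_i=\Lambda_i(\Sigma_0)^{1/2}$, and let $\bq^0$ be a unit leading eigenvector.
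The target is $\bb^0=\phi_1\bq^0$, which satisfies $\Sigma_0\bb^0=\|\bb^0\|_2^2\bb^0$.
It is defined up to sign, and all errors refer to the better sign.
Put $S=\supp\bb^0$ and $s_0=|S|$.

\begin{assumption}\label{as:model}
We have $s_0\le s$ for a given integer $s\le p$, and $\sigma:=\phi_1-\phi_2>0$.
\end{assumption}

\begin{defi}
For $\bu\in\R^p$, let $\alpha_{\bu}(l)$ be the supremum of $|P(A\cap B)-P(A)P(B)|$ over events $A$ determined by $(\bu^\top\bX_t)_{t\le0}$ and $B$ determined by $(\bu^\top\bX_t)_{t\ge l}$.
Let $\beta(l)$ be the total variation distance between the joint law of $(\bX_t)_{t\le0}$ and $(\bX_t)_{t\ge l}$ and the product of their laws.
\end{defi}

Let $\mathcal U$ be the set of unit vectors with at most $2s$ nonzero entries.
Our only condition on the tails is
\begin{equation}\label{eq:var}
\Var\Bigl(\sum_{t=1}^m(\bu^\top\bX_t)^2\Bigr)\le V^2m,\qquad \bu\in\mathcal U,\quad 1\le m\le n.
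\end{equation}
For independent data this is a fourth moment condition.
By Davydov's covariance inequality, it holds with bounded $V$ if, for some $q>4$, both $E|\bu^\top\bX_0|^q$ and $\sum_l\alpha_{\bu}(l)^{1-4/q}$ are bounded on $\mathcal U$.

\begin{assumption}\label{as:dep}
One of the following holds.
\begin{itemize}
\item[(i)] The process is Gaussian, and $\sum_{|l|<n}|\Cov(\bu^\top\bX_0,\bu^\top\bX_l)|\le V$ for $\bu\in\mathcal U$. In this case put $H=n$.
\item[(ii)] Condition \eqref{eq:var} holds and $\beta(l)\to0$. In this case put $H=n$.
\item[(iii)] Condition \eqref{eq:var} holds, and there are $\gamma\in(0,1)$ and $H\in[1,n]$ such that
\[
\alpha_{\bu}(l)\le2\exp\{-H(l/n)^\gamma\},\qquad \bu\in\mathcal U,\quad n/H\le l\le n.
\]
\end{itemize}
\end{assumption}

Case (iii) is our main concern.
For large $n$, the bound $\alpha_{\bu}(l)\le2\exp(-c_0l^\gamma)$ gives $H=c_0n^\gamma$.
The bound $\alpha_{\bu}(l)\le l^{-a}$ gives $H=a\log n$ with $\gamma=1/2$, since $l^{-1/2}\log l$ decreases for $l\ge8$.

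\begin{eg}
Let the coordinates be nonzero multiples of independent stationary symmetric Markov chains on $\{-1,1\}$ with lag-one correlation $1/2$.
Maximal correlations do not increase when independent systems are joined \citep{Bradley}, so $\alpha_{\bu}(l)\le2^{-l}$ for all $\bu$ and $p$.
The law of large numbers across coordinates shows that $\beta(l)\to1$ as $p\to\infty$ for each fixed $l$.
Thus the mixing condition in (iii) holds with dimension-free constants, while the process is neither Gaussian nor $\beta$-mixing uniformly in $p$.
\end{eg}

\subsection{Risk functions.}\label{subsec:risk}
Fix a confidence parameter $b\ge1$ and an integer $r$ with $1\le r\le s$.
Let $K$ be the power of two with $1000br\log p\le K<2000br\log p$, and put
\[
m=\Bigl\lfloor\frac n{2K}\Bigr\rfloor,\qquad
\epsilon=\frac{800V}{\sqrt m},\qquad
\kappa=\sqrt{\frac sr},\qquad
\tau=32\kappa^2\epsilon .
\]
We make no attempt to optimize numerical constants.
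We always have $K\le n/4$, so that $m\ge n/(4K)$ and $\epsilon\le CV\sqrt{r\log p/n}$.
Put $\pi_n=100\beta(m)$ in case (ii) and $\pi_n=0$ in the other cases.
The block covariance matrices and their errors are
\[
\hat\Sigma_k=\frac1m\sum_{t=2(k-1)m+1}^{(2k-1)m}\bX_t\bX_t^\top,\qquad W_k=\hat\Sigma_k-\Sigma_0,\qquad k=1,\dots,K.
\]

For each set of $r$ coordinates take a $1/2$-net of its unit sphere with at most $5^r$ points, and let $\cN$ be the union of these nets.
Then $|\cN|\le(5p)^r$, and $\cN=\{\pm\bm e_j:j\le p\}$ when $r=1$.
Define the compact convex set
\[
\mathcal C=\Bigl\{A\succeq0:\ \bigl|\bu^\top A\bv-\med_k\bu^\top\hat\Sigma_k\bv\bigr|\le\epsilon\ \text{ for all }\bu,\bv\in\cN\Bigr\},
\]
and choose
\begin{equation}\label{eq:pilot}
\check\Sigma\in\argmin\Bigl\{\Lambda_1(A)+\Lambda_2(A):\ A\in\mathcal C,\ \Lambda_1(A)\le\min_{A'\in\mathcal C}\Lambda_1(A')+\tau\Bigr\}.
\end{equation}
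Both minimizations are semidefinite programs.
Let $\check\phi_i=\Lambda_i(\check\Sigma)^{1/2}$, and let $\check\bq$ be a unit leading eigenvector of $\check\Sigma$.
Our risk function, its domain and the basic penalty level are
\[
R_n(\bb)=\frac14\|\check\Sigma-\bb\bb^\top\|_F^2,\qquad
\hB=\Bigl\{\bb:\check\bq^\top\bb\ge\tfrac12\bigl(3\check\phi_1^2+\check\phi_2^2\bigr)^{1/2}\Bigr\},\qquad
\lambda=2\check\phi_1\epsilon,
\]
where $\|\cdot\|_F$ is the Frobenius norm.
The derivatives are
\[
\dot R_n(\bb)=\|\bb\|_2^2\bb-\check\Sigma\bb,\qquad
\ddot R_n(\bb)=\|\bb\|_2^2I_p+2\bb\bb^\top-\check\Sigma .
\]
If one of the optimization problems in this paper has no solution, the estimator is set to zero.

\begin{prop}\label{prop:convex}
Suppose that Assumption \ref{as:model} holds, that $\Sigma_0\in\mathcal C$, and that
\begin{equation}\label{eq:small}
\kappa^2\epsilon\le10^{-5}\sigma^2 .
\end{equation}
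Choose the sign of $\bb^0$ so that $\check\bq^\top\bb^0\ge0$.
Then $\bb^0\in\hB$, $\phi_1\epsilon\le\lambda\le3\phi_1\epsilon$, and
\[
\ddot R_n(\bb)\succeq\mu I_p\quad\text{for all }\bb\in\hB,\qquad\text{where }\mu:=\sigma\phi_1/8 .
\]
\end{prop}

This form of risk, and its convexity near $\bb^0$ at the population level, are taken from \citet{vdG}.
The choice \eqref{eq:pilot} makes the empirical risk strongly convex on a half-space that is computed from the data.

\section{Lasso-type estimator for mixing processes.}\label{sec:3}
In this section $r=1$.
The penalty level of a Lasso based on $R_n$ has to dominate the entries of
\[
\bd^0:=\dot R_n(\bb^0)=(\Sigma_0-\check\Sigma)\bb^0 .
\]
An entrywise bound on $\Sigma_0-\check\Sigma$ gives only $\|\bd^0\|_\infty\le2\sqrt s\,\phi_1\epsilon$.
The same step produces the extra factor $\sqrt s$ in \citet{FGLT}.
We estimate $\bd^0$ and subtract it.

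Put $\ba_{jk}=(\hat\Sigma_k-\check\Sigma)\bm e_j$.
For most $k$, the number $\ba_{jk}^\top\bb^0$ is close to $d^0_j$.
A single preliminary estimate cannot safely replace $\bb^0$ here, since its false positives may fall on very large entries of $\ba_{jk}$.
We therefore compute a separate estimate for each $\ba_{jk}$, with a penalty that grows with those entries.

\begin{defi}\label{def:lasso}
For $\bd,\ba\in\R^p$ and $\nu>0$, let
\[
\bm B(\bd,\nu,\ba)=\argmin_{\bb\in\hB}\Bigl\{R_n(\bb)-\bd^\top\bb+\nu\sum_{i=1}^p\Bigl(1+\frac{|a_i|}\epsilon\Bigr)|\beta_i|\Bigr\}.
\]
Put $T=\lceil\log_2s\rceil$, $\nu_t=2^{T-t+2}\lambda$ and $\bd^{(0)}=\bm0$.
For $0\le t<T$ and $1\le j\le p$, define
\[
d^{(t+1)}_j=\med_k\ \ba_{jk}^\top\bm B(\bd^{(t)},\nu_t,\ba_{jk}).
\]
The \emph{Lasso-type estimator} is $\hat\bb^1_n=\bm B(\bd^{(T)},4\lambda,\bm0)$.
\end{defi}

The inputs are the data and the numbers $V$, $s$ and $b$.
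In the situation of Proposition \ref{prop:convex}, the computation consists of two semidefinite programs of polynomial size and $pKT+1$ strongly convex programs in $\R^p$.

\begin{thm}\label{thm:lasso}
Suppose that Assumptions \ref{as:model} and \ref{as:dep} hold, and that
\[
\log p\le cH,\qquad Vs\sqrt{\frac{\log p}n}\le c\sigma^2 .
\]
Then, with probability at least $1-p^{-b}-\pi_n$,
\[
\|\hat\bb^1_n-\bb^0\|_1\le\frac{CV}\sigma\,s_0\sqrt{\frac{\log p}n},\qquad
\|\hat\bb^1_n-\bb^0\|_2^2\le\frac{CV^2}{\sigma^2}\,\frac{s_0\log p}n .
\]
\end{thm}

The bounds involve the true sparsity $s_0$, although the estimator uses only the upper bound $s$.

\begin{rem}
Both settings of \citet{FGLT} are covered.
Their Gaussian assumption implies case (i) with $V=2\phi_1^2\sum_{l=0}^n\rho(l)$, where $\rho(l)$ is the maximal correlation between $\bX_0$ and $\bX_l$.
Their second setting assumes $\beta(l)\le2\exp(-c_0l^{\gamma_1})$, sub-Weibull$(\gamma_2)$ tails and $\log p=o(n^\gamma)$, where $\gamma=(1/\gamma_1+2/\gamma_2)^{-1}<1$.
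It implies case (iii) with bounded $V$ and $H=c_0n^\gamma$.
It also implies case (ii), where the restriction $\log p=o(n^\gamma)$ is not needed.
For fixed $V$ and $\sigma$, Theorem \ref{thm:lasso} improves their $l_1$-rate by the factor $\sqrt{s_0}$ and their squared $l_2$-rate by the factor $s_0^2$.
With $s=s_0$, its sparsity condition holds whenever their bounds tend to zero, since that requires $s_0^3\log p=o(n)$.
\end{rem}

\section{$l_0$-type estimator for larger supports.}\label{sec:4}
We now go beyond the range $s^2\log p\lesssim n$.
Apply the construction of Subsection \ref{subsec:risk} with
\begin{equation}\label{eq:r}
r=\min\bigl\{s,\ \lfloor c_1H/\log p\rfloor\bigr\},
\end{equation}
where $c_1=c_\gamma/(2000b)$ and $c_\gamma$ is the constant of Lemma \ref{lem:laplace} below.
Then the mixing condition supports a union bound over $r$-sparse directions.
Passing from $r$-sparse to $s$-sparse directions is the device behind the algorithms of \citet{KZ} and \citet{DKWB}.
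Used alone, it gives the squared error $s^2\log p/(rn)$.
The two constraints below remove the factor $s/r$.

\begin{defi}
Call $\bb\in\hB$ \emph{feasible} if the following holds for every $\bu\in\cN$ and every unit vector $\bw$ with $\supp\bw\subset\supp\bb$: each of the inequalities
\begin{equation}\label{eq:feas}
\bigl|\bu^\top(\hat\Sigma_k\bb-\|\bb\|_2^2\bb)\bigr|\le\lambda,\qquad
\bigl|\bu^\top(\hat\Sigma_k-\check\Sigma)\bw\bigr|\le11\kappa\epsilon
\end{equation}
is satisfied by at least $4K/5$ indices $k$.
The \emph{$l_0$-type estimator} $\hat\bb^0_n$ is a feasible vector with the smallest support size.
\end{defi}

\begin{thm}\label{thm:l0}
Suppose that Assumptions \ref{as:model} and \ref{as:dep} hold, and that
\[
\log p\le cH,\qquad V\Bigl(\sqrt{\frac{s\log p}n}+\frac{s\log p}{\sqrt{nH}}\Bigr)\le c\sigma^2 .
\]
Then, with probability at least $1-p^{-br}-\pi_n$,
\[
\|\hat\bb^0_n-\bb^0\|_1\le\frac{CV}\sigma\,s\sqrt{\frac{\log p}n},\qquad
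\|\hat\bb^0_n-\bb^0\|_2^2\le\frac{CV^2}{\sigma^2}\,\frac{s\log p}n .
\]
\end{thm}

The number $H$ restricts the admissible sparsity but does not enter the rate.
In cases (i) and (ii) the theorem covers the whole range $s\log p\lesssim n$.
For Gaussian processes, comparable rates appear in \citet{WHL} and \citet{FGLT}.
We do not claim that $\hat\bb^0_n$ can be computed efficiently.

\section{Lower bounds and the minimax rate.}\label{sec:5}
Fix $\gamma\in(0,1)$.
Let $\mathcal P=\mathcal P(n,p,s,H)$ be the class of processes that satisfy Assumption \ref{as:model} with $\sigma\ge1/5$ and $\phi_1\le3$, and Assumption \ref{as:dep}(iii) with $V=12$.

\begin{thm}\label{thm:lower}
Let $n$ exceed a universal constant, and let $p\ge n^{20}$, $2\le s\le n$ and $1\le H\le n$.
For every estimator $\hat\bb$ the following statements hold.
\begin{itemize}
\item[{\rm(a)}] There is an i.i.d.\ process in $\mathcal P$ for which, with probability at least $3/4$,
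\[
\|\hat\bb-\bb^0\|_1\ge c\min\Bigl\{\sqrt s,\ s\sqrt{\frac{\log p}n}\Bigr\},\qquad
\|\hat\bb-\bb^0\|_2^2\ge c\min\Bigl\{1,\ \frac{s\log p}n\Bigr\}.
\]
\item[{\rm(b)}] Suppose that
\begin{equation}\label{eq:hard}
\log p>4H\qquad\text{or}\qquad s\log p\ge8\sqrt{nH}.
\end{equation}
Then there is a process in $\mathcal P$ with $P(\|\hat\bb-\bb^0\|_2\ge1/2)\ge3/40$.
This process takes values in $\{-1,1\}^p$ and is $9n$-dependent.
Each of its subprocesses with at most $p^{1/4}$ coordinates has $\beta$-mixing coefficients at most $e^{-H}$ at all positive lags.
\end{itemize}
\end{thm}

The obstruction in (b) is therefore not caused by heavy tails or by the difference between $\alpha$- and $\beta$-mixing.
Define the minimax squared error by
\[
\mathcal R_n=\inf\Bigl\{x>0:\ \inf_{\hat\bb}\sup_{P\in\mathcal P}P\bigl(\|\hat\bb-\bb^0\|_2^2>x\bigr)\le\tfrac1{20}\Bigr\}.
\]
The zero estimator gives $\mathcal R_n\le9$.
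Since $H\le n$, Theorems \ref{thm:l0} and \ref{thm:lower} immediately yield the following.

\begin{cor}\label{cor:minimax}
For $n,p,s,H$ as in Theorem \ref{thm:lower},
\[
\mathcal R_n\asymp
\begin{cases}
\dfrac{s\log p}n&\text{if }\ \log p\le c\min\{H,\sqrt{nH}/s\},\\[2ex]
1&\text{if }\ \log p\ge8\min\{H,\sqrt{nH}/s\}.
\end{cases}
\]
\end{cor}

\begin{rem}
The transition is abrupt.
Just below the sparsity threshold the squared error is of order $\sqrt{H/n}$, and a constant factor above it the error is of order one.
The same conclusion holds for classes defined by a fixed decay rate at all lags.
For $\alpha_{\bu}(l)\le2\exp(-c_0l^\gamma)$, apply part (b) with $H=c_0(9n)^\gamma$; the threshold is $s\log p\asymp n^{(1+\gamma)/2}$.
For $\alpha_{\bu}(l)\le l^{-a}$, with $a$ a large constant and $n^{20}\le p\le n^{ca}$, apply it with $H=a\log(9n)$; the threshold is $s^2\log p\asymp n$.
In the latter case no estimator, whatever its running time, works in a range of larger order than that of the Lasso-type estimator.
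\end{rem}

\begin{rem}
Part (b) concerns the class $\mathcal P$, in which mixing is imposed on projections.
Case (ii) of Theorem \ref{thm:l0} shows that the threshold disappears if the whole vector process is $\beta$-mixing uniformly in $p$.
We do not determine the threshold under $\alpha$-mixing of the whole vector process, or for $p<n^{20}$.
The upper bounds remain valid in both situations.
\end{rem}

\section{Proofs.}\label{sec:6}
Subsections \ref{subsec:t1} and \ref{subsec:t2} state the technical results for the upper and lower bounds.
The remaining subsections prove them and the results of Sections \ref{sec:2}--\ref{sec:5}.

\subsection{Technical results for block covariance matrices.}\label{subsec:t1}
Put $\delta=1/100$ and
\[
N(\bu,\bv)=\#\bigl\{k\le K:\ |\bu^\top W_k\bv|>\epsilon\|\bu\|_2\|\bv\|_2\bigr\}.
\]

\begin{lem}\label{lem:laplace}
There is $c_\gamma\in(0,1/4]$, depending only on $\gamma$, with the following property; in cases {\rm(i)} and {\rm(ii)} we take $c_\gamma=1/4$.
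Let $K\le c_\gamma H$.
Suppose that Assumption \ref{as:dep}{\rm(i)} or {\rm(iii)} holds, or that \eqref{eq:var} holds and the $W_k$ are replaced by independent copies.
Then $Ee^{N(\bu,\bv)}\le e^{\delta K}$ for all fixed $s$-sparse vectors $\bu$ and $\bv$.
\end{lem}

\begin{lem}\label{lem:event}
Suppose that Assumptions \ref{as:model} and \ref{as:dep} hold and $K\le c_\gamma H$.
There is an event $\cE$ of probability at least $1-p^{-br}-\pi_n$ on which the following hold for every $\bu\in\cN$.
\begin{itemize}
\item[{\rm(a)}] $N(\bu,\bv)\le3\delta K$ for all $\bv\in\cN\cup\{\bq^0\}$. In particular, $\Sigma_0\in\mathcal C$.
\item[{\rm(b)}] At most $6\delta K$ indices $k$ satisfy $\|(W_k\bu)_S\|_2>8\sqrt s\,\epsilon$.
\item[{\rm(c)}] For every unit vector $\bw$ supported in $S$, at most $16\delta K$ indices $k$ satisfy $|\bu^\top W_k\bw|>3\kappa\epsilon$.
\end{itemize}
\end{lem}

Part (c) is uniform over a sphere whose dimension may be much larger than $K$.
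Its proof uses Gaussian smoothing and a change of measure, as in \citet{CG}.

\begin{lem}\label{lem:net}
If $\|\bv\|_0\le2s$, then $|\bv^\top\bm x|\le4\kappa\|\bv\|_2\max_{\bu\in\cN}|\bu^\top\bm x|$ for every $\bm x\in\R^p$.
\end{lem}

\subsection{Technical result for lower bounds.}\label{subsec:t2}
Put $p'=\lfloor p/2\rfloor$ and $M=3n$, and let $\mathbb U$ be the uniform law on $M\times p'$ matrices with entries $\pm1$.
For $A\subset\{1,\dots,p'\}$ with $|A|=s$, let $P_A$ be the law of such a matrix with i.i.d.\ rows generated as follows.
Draw a uniform sign $\zeta$.
Given $\zeta$, the entries of the row are independent signs with mean $\zeta/\sqrt s$ on $A$ and mean zero outside $A$.
Let $\bar P$ be obtained by choosing $A$ uniformly, drawing from $P_A$, and multiplying the columns by independent uniform signs.

\begin{lem}\label{lem:hide}
Under the conditions of Theorem \ref{thm:lower}{\rm(b)}, there are probability measures $Q$ and $\bar P'$ with the following properties.
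\begin{itemize}
\item[{\rm(a)}] $Q\ge\frac12\bar P'$ and $\bar P\ge\frac9{10}\bar P'$.
\item[{\rm(b)}] Under $Q$, each row is uniform on $\{-1,1\}^{p'}$.
\item[{\rm(c)}] Under $Q$, the joint law of any set of at most $p^{1/4}$ columns is within total variation distance $e^{-H}n^{-5}$ of the uniform law.
\end{itemize}
\end{lem}

Thus $Q$ contains a sparse spike with constant probability, while each fixed small set of columns is almost exactly pure noise.
We obtain $Q$ by subtracting the low-order terms of a likelihood ratio.
Corrections of this kind are used in the study of $k$-wise independence \citep{AGM}.
The second moment calculation is related to the low-degree analysis of \citet{DKWB}.

\subsection{Proofs for Subsection \ref{subsec:t1} and Section \ref{sec:2}.}
\begin{proof}[Proof of Lemma \ref{lem:laplace}]
We may take $\bu$ and $\bv$ to be unit vectors.
With $\bw_\pm=\bu\pm\bv$ we have $4\bu^\top W_k\bv=\bw_+^\top W_k\bw_+-\bw_-^\top W_k\bw_-$ and $\|\bw_+\|_2^2+\|\bw_-\|_2^2=4$.
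Hence $N(\bu,\bv)\le N(\bw_+,\bw_+)+N(\bw_-,\bw_-)$.
By the Cauchy--Schwarz inequality it is enough to prove
\begin{equation}\label{eq:lap}
Ee^{2N(\bw,\bw)}\le e^{\delta K},\qquad\bw\in\mathcal U .
\end{equation}
Write $Y_k=\bw^\top W_k\bw$, and let $\xi_k$ be the indicator of $\{|Y_k|>\epsilon\}$.

In case (i), the covariance matrix of $(\bw^\top\bX_t)_{t\le n}$ has operator norm at most $V$.
For any choice of signs, $\sum_k\pm Y_k$ is therefore distributed as $\sum_{i\le Km}\theta_i(g_i^2-1)$, with independent standard normal $g_i$ and $|\theta_i|\le V/m$.
We have $200|\theta_i|/\epsilon\le1/(4\sqrt m)$, and $Ee^{t(g_1^2-1)}\le e^{2t^2}$ for $|t|\le1/4$.
Summing over the signs gives
\[
Ee^{200N(\bw,\bw)}\le E\exp\Bigl(\frac{200}\epsilon\sum_k|Y_k|\Bigr)\le2^Ke^{K/8}\le e^K .
\]
Jensen's inequality yields \eqref{eq:lap}.

Under \eqref{eq:var}, Chebyshev's inequality gives $E\xi_k\le800^{-2}$, so $\log Ee^{2\xi_k}\le\delta/3$.
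This proves \eqref{eq:lap} for independent blocks.

In case (iii) we delete gaps on dyadic scales, following the idea of \citet{MPR}.
For $2^i\le K$, put $\psi_i=\log E\exp(2\sum_{k\le2^i}\xi_k)\ge0$.
Choose $\eta\in(0,1]$ with $\eta\sum_{j\ge1}2^{-j(1/\gamma-1)}\le\delta/3$.
For $2^i<K$, put
\[
h_i=\lfloor\eta K(2^i/K)^{1/\gamma}\rfloor\le2^i,\qquad l_i=(h_i+1)m .
\]
Then $n/H\le l_i\le n$ and $H(l_i/n)^\gamma\ge(\eta/4)^\gamma2^iH/K$.
If $c_\gamma$ is small enough, it follows that $4\alpha_{\bw}(l_i)\exp(2^{i+2})\le\delta/3$ for all $i$.

Split the first $2^{i+1}$ indicators into two halves, and bound the last $h_i$ indicators of the left half by one.
The remaining two groups are separated by a time lag of at least $l_i$.
The covariance inequality $|\Cov(f,g)|\le4\alpha\|f\|_\infty\|g\|_\infty$ and stationarity give
\[
e^{\psi_{i+1}}\le e^{2h_i}\bigl(e^{2\psi_i}+\delta/3\bigr),\qquad\text{so}\qquad\psi_{i+1}\le2\psi_i+2h_i+\delta/3 .
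\]
Dividing by $2^{i+1}$ and summing over $i$, we obtain
\[
\frac1K\log Ee^{2N(\bw,\bw)}\le\psi_0+\eta\sum_{2^i<K}(2^i/K)^{1/\gamma-1}+\frac\delta3\le\delta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:event}]
Let $\bg$ be standard normal on the coordinates in $S$, zero elsewhere, and independent of the data.
Write $E_{\bg}$ for expectation over $\bg$ alone.
Let $\cE$ be the event that
\begin{equation}\label{eq:E}
N(\bu,\bv)\le3\delta K,\qquad\log E_{\bg}e^{N(\bu,\bg)}\le3\delta K
\end{equation}
for all $\bu\in\cN$ and $\bv\in\cN\cup\{\bq^0\}$.
These are at most $3(5p)^{2r}\le p^{9r}$ inequalities.
When Lemma \ref{lem:laplace} applies, Fubini's theorem and Markov's inequality show that each of them, even with $2\delta K$ on the right, fails with probability at most $e^{-\delta K}\le p^{-10br}$.
The total is at most $p^{-br}$.

In case (ii), the coupling lemma of \citet{Berbee}, applied successively, gives independent matrices $W_k^*$ on an enlarged probability space, with the laws of $W_k$ and with $P(W_k^*\ne W_k)\le\beta(m)$.
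By Markov's inequality, more than $\delta K$ of them differ from $W_k$ with probability at most $\pi_n$.
Outside this event, every count $N(\cdot,\cdot)$ exceeds its counterpart for the $W_k^*$ by at most $\delta K$.
Thus $P(\cE)\ge1-p^{-br}-\pi_n$ in all cases, and (a) holds on $\cE$.

Now fix data in $\cE$ and $\bu\in\cN$.
Note that $\|\bg\|_2\le2\sqrt s$ with probability at least $3/4$.
Also $|\bu^\top W_k\bg|\ge\|(W_k\bu)_S\|_2/4$ with probability at least $3/4$.
An index $k$ as in (b) is therefore counted in $N(\bu,\bg)$ with probability at least $1/2$.
Jensen's inequality and \eqref{eq:E} give $E_{\bg}N(\bu,\bg)\le3\delta K$, which proves (b).

For (c), put $\bg'=\bg+\sqrt r\,\bw$.
The Kullback--Leibler divergence of the law of $\bg'$ from that of $\bg$ is $r/2\le\delta K$.
The Donsker--Varadhan inequality gives
\[
E_{\bg}N(\bu,\bg')\le r/2+\log E_{\bg}e^{N(\bu,\bg)}\le4\delta K .
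\]
Let $k$ be an index as in (c).
By the symmetry of $\bg$, with probability at least $1/2$ we have $|\bu^\top W_k\bg'|\ge\sqrt r\,|\bu^\top W_k\bw|>3\sqrt s\,\epsilon$.
With probability at least $3/4$ we have $\|\bg'\|_2\le3\sqrt s$.
So $k$ is counted in $N(\bu,\bg')$ with probability at least $1/4$, and (c) follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:net}]
If $|J|\le r$, the $1/2$-net property gives $\|\bm x_J\|_2\le2\max_{\bu\in\cN}|\bu^\top\bm x|$.
Split the support of $\bv$ into at most $\lceil2s/r\rceil\le3\kappa^2$ sets $J$ of size at most $r$.
Then $\sum_J\|\bv_J\|_2\le\sqrt3\,\kappa\|\bv\|_2$, and the claim follows from $2\sqrt3\le4$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:convex}]
Put $G=\phi_1^2-\phi_2^2$ and $\check G=\check\phi_1^2-\check\phi_2^2$.
Since $\sigma\phi_1\le G\le\phi_1^2$, condition \eqref{eq:small} implies $\tau\le G^2/(40\phi_1^2)\le G/40$.

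Every $A\in\mathcal C$ satisfies $|\bu^\top(A-\Sigma_0)\bv|\le2\epsilon$ for $\bu,\bv\in\cN$.
Two applications of Lemma \ref{lem:net} give
\begin{equation}\label{eq:ray}
\Lambda_1(A)\ge\bq^{0\top}A\bq^0\ge\phi_1^2-\tau .
\end{equation}
Hence $\min_{\mathcal C}\Lambda_1\in[\phi_1^2-\tau,\phi_1^2]$, and $\Sigma_0$ satisfies the constraints of \eqref{eq:pilot}.
It follows that
\[
|\check\phi_1^2-\phi_1^2|\le\tau,\qquad
\check\phi_2^2\le\phi_1^2+\phi_2^2-\check\phi_1^2\le\phi_2^2+\tau,\qquad
\check G\ge G/2 .
\]
The first inequality gives the bounds on $\lambda$.

We have $\check\Sigma\preceq\check\phi_2^2I_p+\check G\check\bq\check\bq^\top$.
Together with \eqref{eq:ray}, this gives $1-(\check\bq^\top\bq^0)^2\le2\tau/\check G\le4\tau/G$.
Therefore
\[
(\check\bq^\top\bb^0)^2\ge\phi_1^2-\frac{4\tau\phi_1^2}G\ge\check\phi_1^2-\frac{5\tau\phi_1^2}G\ge\check\phi_1^2-\frac{\check G}4,
\]
which means that $\bb^0\in\hB$.

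Finally, let $\bb=x\check\bq+\bm y\in\hB$ and $\bv=t\check\bq+\bm z$, where $\bm y$ and $\bm z$ are orthogonal to $\check\bq$.
Completing the square shows that $2(xt+\bm y^\top\bm z)^2\ge\frac23x^2t^2-(\bm y^\top\bm z)^2$.
Using $x^2\ge\check\phi_2^2+\frac34\check G$, we get
\begin{align*}
\bv^\top\ddot R_n(\bb)\bv
&\ge(x^2+\|\bm y\|_2^2-\check\phi_2^2)\|\bv\|_2^2-\check Gt^2+\tfrac23x^2t^2-\|\bm y\|_2^2\|\bv\|_2^2\\
&\ge\tfrac34\check G\|\bv\|_2^2-\tfrac12\check Gt^2\ \ge\ \tfrac14\check G\|\bv\|_2^2\ \ge\ \mu\|\bv\|_2^2 .\qedhere
\end{align*}
\end{proof}

\subsection{Proofs for Sections \ref{sec:3} and \ref{sec:4}.}
We have
\[
\kappa\epsilon\le CV\sqrt{s\log p/n},\qquad\kappa^2\epsilon\le CVs\sqrt{\log p/(rn)} .
\]
For $c$ small enough, the hypotheses of either theorem therefore imply \eqref{eq:small} and $K\le c_\gamma H$, with $r=1$ or with $r$ as in \eqref{eq:r}, respectively.
We work on the event $\cE$ of Lemma \ref{lem:event}.
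Proposition \ref{prop:convex} gives
\begin{equation}\label{eq:mono}
\mu\|\bb-\bb^0\|_2^2\le\bigl(\dot R_n(\bb)-\dot R_n(\bb^0)\bigr)^\top(\bb-\bb^0),\qquad\bb\in\hB .
\end{equation}
Since $\sigma\le\phi_1$, we also have $\kappa^2\epsilon\le8\cdot10^{-5}\mu$.

\begin{proof}[Proof of Theorem \ref{thm:lasso}]
We first analyze one weighted problem.
Suppose that $\|\bd-\bd^0\|_\infty\le\nu/2$.
Put $\bb=\bm B(\bd,\nu,\ba)$, $\Delta=\bb-\bb^0$ and $\omega_i=1+|a_i|/\epsilon$.
The first-order condition on the convex set $\hB$ is
\[
(\dot R_n(\bb)-\bd)^\top\Delta\le\nu\sum_i\omega_i(|\beta_i^0|-|\beta_i|).
\]
Combining it with \eqref{eq:mono} and $\omega_i\ge1$ gives
\[
\mu\|\Delta\|_2^2\le\frac{3\nu}2\sum_{i\in S}\omega_i|\Delta_i|-\frac\nu2\sum_{i\notin S}\omega_i|\Delta_i| .
\]
The first sum is at most $\|\bm\omega_S\|_2\|\Delta\|_2$, and the second sum is at most three times the first.
Hence
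\begin{equation}\label{eq:weighted}
\|\Delta\|_2\le\frac{3\nu\|\bm\omega_S\|_2}{2\mu},\qquad
\sum_i\omega_i|\Delta_i|\le\frac{6\nu\|\bm\omega_S\|_2^2}\mu .
\end{equation}

Next we show by induction that
\begin{equation}\label{eq:ind}
\|\bd^{(t)}-\bd^0\|_\infty\le\nu_t/2,\qquad0\le t\le T .
\end{equation}
The entries of $\Sigma_0-\check\Sigma$ are bounded by $2\epsilon$.
Thus $\|\bd^0\|_\infty\le2\sqrt s\,\phi_1\epsilon\le\nu_0/2$, which is the case $t=0$.

Assume \eqref{eq:ind} for some $t<T$, and fix $j$.
By Lemma \ref{lem:event}(a) and (b), all but at most $9\delta K$ indices $k$ satisfy
\[
|\bm e_j^\top W_k\bb^0|\le\lambda,\qquad\|(\ba_{jk})_S\|_2\le10\sqrt s\,\epsilon .
\]
For such $k$, the weights associated with $\ba_{jk}$ satisfy $\|\bm\omega_S\|_2\le11\sqrt s$.
Note that $\ba_{jk}^\top\bb^0-d^0_j=\bm e_j^\top W_k\bb^0$ and $|\ba_{jk}^\top\Delta|\le\epsilon\sum_i\omega_i|\Delta_i|$.
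By \eqref{eq:weighted}, $\kappa^2=s$ and $\nu_t\ge8\lambda$,
\[
\bigl|\ba_{jk}^\top\bm B(\bd^{(t)},\nu_t,\ba_{jk})-d^0_j\bigr|
\le\lambda+\frac{726s\epsilon}\mu\,\nu_t\le\frac{\nu_t}8+\frac{\nu_t}8=\frac{\nu_{t+1}}2 .
\]
The median over $k$ obeys the same bound, which proves \eqref{eq:ind}.

Finally, apply \eqref{eq:weighted} with $\bd=\bd^{(T)}$, $\nu=4\lambda$ and $\ba=\bm0$.
Since $\lambda/\mu\le24\epsilon/\sigma$,
\[
\|\hat\bb^1_n-\bb^0\|_2\le144\sqrt{s_0}\,\epsilon/\sigma,\qquad
\|\hat\bb^1_n-\bb^0\|_1\le576s_0\epsilon/\sigma .
\]
The theorem follows from $\epsilon\le CV\sqrt{\log p/n}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:l0}]
The vector $\bb^0$ is feasible.
The first inequality in \eqref{eq:feas} follows from Lemma \ref{lem:event}(a), because $\hat\Sigma_k\bb^0-\|\bb^0\|_2^2\bb^0=W_k\bb^0$.
The second follows from Lemma \ref{lem:event}(c), because $|\bu^\top(\Sigma_0-\check\Sigma)\bw|\le8\kappa\epsilon$ by Lemma \ref{lem:net}.
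Consequently $\|\hat\bb^0_n\|_0\le s$, and $\Delta=\hat\bb^0_n-\bb^0$ is $2s$-sparse.

Write $\Delta=\Delta'+\Delta''$, where $\Delta'$ is supported in $S$ and $\Delta''$ is supported in $\supp\hat\bb^0_n\setminus S$.
Fix $\bu\in\cN$.
Consider the first inequality of \eqref{eq:feas} for $\bb^0$ and for $\hat\bb^0_n$, and the second for the directions of $\Delta'$ and $\Delta''$ when these are nonzero.
Each of these inequalities fails for at most $K/5$ indices, so some $k$ satisfies all of them.
For this $k$, the identity
\[
\dot R_n(\bb)=(\hat\Sigma_k-\check\Sigma)\bb-(\hat\Sigma_k\bb-\|\bb\|_2^2\bb)
\]
gives
\[
\bigl|\bu^\top\bigl(\dot R_n(\hat\bb^0_n)-\dot R_n(\bb^0)\bigr)\bigr|\le2\lambda+22\kappa\epsilon\|\Delta\|_2 .
\]
This holds for every $\bu\in\cN$.
By \eqref{eq:mono} and Lemma \ref{lem:net},
\[
\mu\|\Delta\|_2\le8\kappa\lambda+88\kappa^2\epsilon\|\Delta\|_2\le8\kappa\lambda+\frac\mu2\|\Delta\|_2 .
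\]
Hence $\|\Delta\|_2\le384\kappa\epsilon/\sigma$.
Together with $\|\Delta\|_1\le\sqrt{2s}\,\|\Delta\|_2$, this proves the theorem.
\end{proof}

\subsection{Proofs for Subsection \ref{subsec:t2} and Section \ref{sec:5}.}
We use $s\le n$, $H\le n$ and $p\ge n^{20}$ throughout, and take $n$ large.

\begin{proof}[Proof of Lemma \ref{lem:hide}]
Expectations and $L^q$-norms in this proof refer to $\mathbb U$, under which the columns are independent.
Put $D=\lfloor4H/\log p\rfloor$.

\emph{Step 1: bounded marginal densities.}
For $J\subset A$, let $L_J$ be the density of the columns in $J$ under $P_A$.
With $d=|J|$, a computation row by row gives
\[
EL_J^2=\Bigl\{\frac{(1+1/s)^d+(1-1/s)^d}2\Bigr\}^M\le\cosh(d/s)^M\le\exp\Bigl(\frac{Md^2}{2s^2}\Bigr).
\]
Under \eqref{eq:hard}, either $D=0$ or $MD/(2s^2)\le6nH/(s^2\log p)\le(\log p)/10$.
In both cases $EL_J^2\le p^{d/10}$ for $d\le D$.

Let $\Omega_A$ be the event that $L_J\le p^{|J|/5}$ for all $J\subset A$ with $1\le|J|\le D$.
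The mean of $L_J$ under $P_A$ is $EL_J^2$, so Markov's inequality gives
\[
P_A(\Omega_A^c)\le\sum_{d\ge1}(sp^{-1/10})^d\le\frac1{10}.
\]
Put $P_A'=P_A(\,\cdot\mid\Omega_A)$.
Its density depends only on the columns in $A$.
For $J\subset A$, let $L'_{A,J}$ be its marginal density on $J$.
If $|J|\le D$, then $L'_{A,J}\le2L_J$, and $L'_{A,J}$ vanishes where $L_J>p^{|J|/5}$.
Hence $L'_{A,J}\le2p^{|J|/5}$.

\emph{Step 2: the low-order part.}
Let $L$ be the density of the average of $P_A'$ over uniform $A$.
Its Hoeffding decomposition is $L=1+\sum_{J\ne\emptyset}f_J$, where
\[
f_J=\binom{p'}s^{-1}\sum_{A\supset J}\ \sum_{J'\subset J}(-1)^{|J\setminus J'|}L'_{A,J'} .
\]
The function $f_J$ depends only on the columns in $J$ and integrates to zero in each of them.
A fraction at most $(s/p')^{|J|}$ of the sets $A$ contains $J$.
Therefore
\begin{equation}\label{eq:fJ}
\|f_J\|_{L^1}\le\Bigl(\frac{2s}{p'}\Bigr)^{|J|}\ \text{ for all }J,\qquad
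\|f_J\|_{L^\infty}\le\Bigl(\frac{4sp^{1/5}}{p'}\Bigr)^{|J|}\ \text{ for }1\le|J|\le D .
\end{equation}

For martingale differences $Y_i$ and $q\ge2$, we have $\|\sum_iY_i\|_{L^q}^2\le(q-1)\sum_i\|Y_i\|_{L^q}^2$ \citep[Theorem 2.1]{Rio}.
Grouping the terms of $\sum_{|J|=d}f_J$ by the largest element of $J$ produces martingale differences.
The same is true within each group for the second largest element, once the last column is added to the filtration, and so on.
After $d$ steps we obtain
\[
\Bigl\|\sum_{|J|=d}f_J\Bigr\|_{L^q}^2\le(q-1)^d\sum_{|J|=d}\|f_J\|_{L^q}^2 .
\]
Put $F=\sum_{1\le|J|\le D}f_J$ and $q=n^2$.
By \eqref{eq:fJ},
\[
\|F\|_{L^q}\le\sum_{d\ge1}\Bigl(\frac{4snp^{1/5}}{\sqrt{p'}}\Bigr)^d\le\frac1{2e}.
\]
Let $\tilde F$ be $F$ clipped to $[-1/2,1/2]$.
Since $EF=0$,
\[
|E\tilde F|\le\|F-\tilde F\|_{L^1}\le\tfrac12E|2F|^q\le\tfrac12e^{-n^2}.
\]

\emph{Step 3: the corrected law.}
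The function
\[
\tilde L=\tfrac12L+\tfrac12\bigl(1-\tilde F+E\tilde F\bigr)
\]
is a probability density and satisfies $\tilde L\ge L/2$.
Moreover
\[
\tilde L-1=\tfrac12\sum_{|J|>D}f_J+\tfrac12\bigl(F-\tilde F+E\tilde F\bigr).
\]
Let $I$ be a set of at most $p^{1/4}$ columns.
Integrating out the other columns removes every $f_J$ with $J\not\subset I$.
By \eqref{eq:fJ}, the $L^1$-distance between the marginal density on $I$ and $1$ is at most
\[
\frac12\sum_{d>D}\Bigl(\frac{2sp^{1/4}}{p'}\Bigr)^d+e^{-n^2}\le p^{-(D+1)/2}+e^{-n^2}\le2e^{-H}n^{-5}.
\]
The last step uses $(D+1)\log p\ge\max\{4H,\log p\}\ge2H+\frac12\log p$.

Let $Q$ and $\bar P'$ be obtained from the densities $\tilde L$ and $L$ by multiplying the columns by independent uniform signs.
This operation preserves inequalities between measures, and $P_A\ge\frac9{10}P_A'$, so (a) holds.
It makes every row uniform, which is (b).
It does not increase the distance of any marginal from the uniform law, so (c) holds.
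\end{proof}

In the next two proofs we use the following consequence of expanding the fourth power.
If $\xi_j$ are independent signs with arbitrary means and $\|\bu\|_2\le1$, then
\begin{equation}\label{eq:four}
E\Bigl|\sum_ju_j(\xi_j-E\xi_j)\Bigr|^4\le3 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:lower}{\rm(a)}]
The $l_2$-bound is classical \citep{VL,BJNP}.
We give a short argument that covers both losses in our class.
Put $\theta^2=\min\{1/(4s),\log p/(2n)\}$.
Among the coordinates $2,\dots,p$, form $s-1$ disjoint groups of size $p_*=\lfloor(p-1)/(s-1)\rfloor\ge64\sqrt p$.
Mark one coordinate in each group, uniformly and independently.
Given the marks, let $\bX_t=\zeta_t(2,\xi_{t2},\dots,\xi_{tp})^\top$, where all $\zeta_t$ and $\xi_{tj}$ are independent signs.
They have mean zero, except that $E\xi_{tj}=\theta$ for marked $j$.

Let $\bm z=(2,E\xi_{t2},\dots,E\xi_{tp})^\top$.
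Then $\Sigma_0=\bm z\bm z^\top+\diag(0,1-z_2^2,\dots,1-z_p^2)$, so $2\le\phi_1\le3$ and $\phi_2\le1$.
The leading eigenvector is supported on the first coordinate and the marked ones.
For marked $j$,
\[
\frac{q^0_j}{q^0_1}=\frac{\theta\phi_1^2}{2(\phi_1^2-1+\theta^2)}\in\Bigl[\frac\theta2,\frac{2\theta}3\Bigr].
\]
Hence $(q^0_1)^2\ge9/10$ and $|\beta^0_j|\ge\theta/2$.
By \eqref{eq:four} and $\|\bm z\|_2\le2.1$, condition \eqref{eq:var} holds with $V=12$.
So the process belongs to $\mathcal P$.

The data determine the $\zeta_t$ and the $\xi_{tj}$, and the groups of $\xi$'s are independent.
Let $\ell_j=\prod_{t\le n}(1+\theta\xi_{tj})$, and let $E_0$ denote expectation for uniform signs.
Any rule finds the mark of a given group with probability at most
\[
\frac1{p_*}E_0\max_j\ell_j\le\frac1{p_*}\Bigl(\sum_jE_0\ell_j^2\Bigr)^{1/2}=\Bigl(\frac{(1+\theta^2)^n}{p_*}\Bigr)^{1/2}\le\frac18,
\]
where $j$ runs over the group.
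Apply this to the rule that selects the largest $|\hat\beta_j|$ in each group.
By Markov's inequality, it is wrong in at least half of the groups with probability at least $3/4$.
In each such group, the absolute errors at the selected and the marked coordinate add up to at least $\theta/2$, for either sign of $\bb^0$.
Thus $\|\hat\bb-\bb^0\|_1\ge(s-1)\theta/4$ and $\|\hat\bb-\bb^0\|_2^2\ge(s-1)\theta^2/16$.
Some fixed choice of marks attains the average probability.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}{\rm(b)}]
\emph{Step 1: a stationary nuisance process.}
Let $(U_t)_{t\in\Z}$ be i.i.d.\ uniform on $[0,1]$.
Call $t$ a \emph{start} if $U_t>U_{t'}$ whenever $0<|t-t'|\le M$.
Each $t$ is a start with probability $1/(2M+1)$, and distinct starts are more than $M$ apart.
Attach to every $t$, independently, a matrix with law $Q$ and a uniform vector in $\{-1,1\}^{p'}$.
If $t$ is a start, let $\bm Z_{t+1},\dots,\bm Z_{t+M}$ be the rows of its matrix.
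At all other times, let $\bm Z_t$ be the uniform vector attached to $t$.
The process $\bm Z$ is strictly stationary and $3M$-dependent, and each $\bm Z_t$ is uniform by Lemma \ref{lem:hide}(b).

Fix a set $I$ of at most $p^{1/4}$ coordinates.
Define $\bm Z^*$ in the same way, but ignore the starts in $[-M,M]$, of which there are at most two.
Conditioning on $(U_t)$ and using Lemma \ref{lem:hide}(c), we see that the laws of $(\bm Z_{t,I})_{t\in\Z}$ and $(\bm Z^*_{t,I})_{t\in\Z}$ are within total variation distance $2e^{-H}n^{-5}$.
The past $(\bm Z^*_t)_{t\le0}$ uses only variables attached to times $t\le0$.
The future $(\bm Z^*_t)_{t\ge1}$ uses only variables attached to times $t\ge1$.
They are therefore independent.
Comparing the joint law and the two marginal laws in turn, we find that the $\beta$-mixing coefficients of $(\bm Z_{t,I})$ are at most
\begin{equation}\label{eq:beta}
6e^{-H}n^{-5}\le e^{-H}
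\end{equation}
at all positive lags.

\emph{Step 2: two families in $\mathcal P$.}
Divide the coordinates into two halves of size $p'$.
If $p$ is odd, let the remaining coordinate consist of independent uniform signs.
In the first family, the first half is an i.i.d.\ sequence distributed as the rows of some $P_A$, with its coordinates multiplied by fixed signs.
The second half is an independent copy of $\bm Z$.
In the second family the two halves are exchanged.

For all these processes, $\phi_1^2=2-1/s$ and $\phi_2=1$, so $\sigma\ge1/5$.
The vector $\bb^0$ is supported on the $s$ coordinates corresponding to $A$.
Adjoining an independent i.i.d.\ sequence does not change $\beta$-mixing coefficients.
So \eqref{eq:beta} gives the asserted bound for subprocesses, and hence the mixing condition in Assumption \ref{as:dep}(iii).

To check \eqref{eq:var}, let $\bu\in\mathcal U$ and $Y_t=(\bu^\top\bX_t)^2$.
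Conditioning on $\zeta$ and using \eqref{eq:four} gives $EY_t^2\le(1+3^{1/4})^4\le29$.
Also $0\le Y_t\le2n$, so $|\Cov(Y_0,Y_l)|\le96n^{-3}$ for $l\ge1$ by \eqref{eq:beta}.
These covariances vanish for $l>9n$.
Thus \eqref{eq:var} holds with $V=12$, and both families lie in $\mathcal P$.

\emph{Step 3: the families cannot be distinguished.}
Let $\bar P_n$ be the law of $n$ consecutive rows under $\bar P$; it does not depend on their position.
Let $\Pi$ be the law under $\bar P'$ of $n$ consecutive rows at a uniformly chosen position.
With probability $(M-n+1)/(2M+1)\ge1/3$, there is a start in $[n-M,0]$.
On this event the start is unique and uniformly placed, and the times $1,\dots,n$ lie in its window.
By Lemma \ref{lem:hide}(a), the law of $(\bm Z_1,\dots,\bm Z_n)$ is at least $\Pi/6$, and $\bar P_n\ge\frac9{10}\Pi$.

Average each family over a uniform set $A$ and uniform signs.
Both resulting laws of $(\bX_1,\dots,\bX_n)$ dominate $\frac3{20}\Pi\otimes\Pi$, where we suppress the possible extra coordinate.
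The parameters in the two families have disjoint supports and norms at least one.
Hence no vector is at distance less than $1/2$, up to sign, from a parameter of each family.
The two averaged probabilities of the event $\{\|\hat\bb-\bb^0\|_2\ge1/2\}$ therefore add up to at least $3/20$.
So this event has probability at least $3/40$ for some process in one of the families.
\end{proof}

\end{document}
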